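# LARGE DEVIATIONS AND *p*-VALUES OF DATA-DRIVEN SOBOLEV TESTS OF UNIFORMITY

Claude

*Autonomous unpublished manuscript*

Jupp's data-driven Sobolev test is considered on a compact connected Riemannian manifold without boundary, with no upper bound on the selected order. The logarithmic asymptotics of its null tail are found for all thresholds tending to infinity with the sample size $n$. They depend on the manifold only through its dimension $m$. Under a fixed alternative having correlation dimension $D>0$, the logarithm of the exact $p$-value is asymptotic in probability to $-(m/D-1/2)\,n^{1/2}(\log n)^{3/2}$. For square-integrable densities, the term in which the distance from uniformity first appears is identified. The efficiency of the test against intermediate alternatives in a fixed bounded direction is also obtained.

**1. Introduction.** Giné's [5] Sobolev tests of uniformity depend on a sequence of weights. Following work of Ledwina [11] on the interval and of Bogdan, Bogdan and Futschik [1] on the circle, Jupp [9] removed this dependence by letting a penalized score statistic select how many eigenspaces of the Laplacian are used. A distinctive feature of his rule is that the selection ranges over *all* orders. He showed that the resulting test is consistent and that its statistic has a chi-squared limit under uniformity.

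This paper asks how small the exact $p$-value of the test becomes under an alternative, and which feature of the alternative it measures. The chi-squared approximation suggests exponential decay, at a rate given by a distance from uniformity. In fact, for alternatives with a positive correlation dimension, the logarithm of the $p$-value has order $n^{1/2}(\log n)^{3/2}$, and its leading term depends on the alternative only through that dimension. In particular, all nonuniform square-integrable densities give the same leading term. This follows from a description of the whole null tail. On the logarithmic scale, the chi-squared tail is correct precisely at thresholds $o(\sqrt{n\log n})$. Beyond these, the tail is governed by a variational problem on $\mathbb R^m$.

The closest earlier work concerns data-driven Neyman tests on the interval, with the order restricted by a bound depending on $n$. Inglot and Ledwina [8] proved that they have intermediate efficiency 1, in the sense of Kallenberg [10], against a large class of converging alternatives. Inglot [7] gave lower bounds for the null tail which show that large deviations at speed $n$ are degenerate. A similar degeneracy, caused by overfull cells, is known for Pearson's statistic with many cells; see Quine and Robinson [15]. Subexponential decay is therefore to be expected. The contribution here is to give matching upper and lower bounds at all large thresholds, and so to find the actual rate of decay, the point at which full efficiency is lost, and the efficiency beyond that point. For Jupp's test on spheres, Reverbel [16] has recently treated the different regime of contiguous alternatives at a fixed level.

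Section 2 fixes notation and defines the rate function. The null tail is obtained in Section 3 and applied to $p$-values and efficiency in Section 4. Section 5 gives examples. Two technical propositions are proved in the Appendix.

## 2. The tests and the rate function.

2.1. *Data-driven Sobolev tests.* Let $M$ be a smooth compact connected Riemannian manifold of dimension $m$, without boundary, with distance $\rho$. Rescaling the metric does not change the tests, so the volume measure $\mu$ is taken to have mass 1. Sampling from $\mu$ is denoted by $P_0$.

Let $\lambda_1<\lambda_2<\cdots$ be the nonzero eigenvalues of the Laplacian, with eigenspaces $E_k\subset L^2(M,\mu)$. Define $\mathbf t_k(x)\in E_k$ by $\langle \mathbf t_k(x),f\rangle=f(x)$ for $f\in E_k$. Put $\mathbf t_{(k)}=\mathbf t_1+\dots+\mathbf t_k$ and $\nu_k=\dim(E_1\oplus\dots\oplus E_k)$, with $\mathbf t_{(0)}=\mathbf 0$ and $\nu_0=0$. For independent observations $x_1,\dots,x_n$, let

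$$S_k=\frac1n\Big\|\sum_{i=1}^n\mathbf t_{(k)}(x_i)\Big\|^2,\qquad B(k)=S_k-\nu_kL, \tag{2.1}$$

and let $\hat k$ be the smallest maximizer of $B$ over $k\ge1$. The test rejects for large $S_{\hat k}$. If the observations are distinct then $S_k/\nu_k\to1$ as $k\to\infty$ (see the proof of Proposition 2.2 of [9]), so $\hat k$ exists when $L>1$.

Jupp's test has $L=\log n$. Unless that choice is specified, it is assumed only that $L=L_n\to\infty$ and $L/n\to0$. Put

$$b=\sqrt{nL},\qquad V=\sqrt{n/L},\qquad\text{so that } bV=n,\quad LV=b. \tag{2.2}$$

These scales arise because a tight cluster of $r$ observations contributes about $r^2\nu_k/n$ to $S_k$, which exceeds the penalty once $r>b$. The definition of $\hat k$ gives

$$S_{\hat k}\ge S_k-\nu_kL\quad(k\ge1),\qquad \nu_{\hat k}\le\nu_1+S_{\hat k}/L. \tag{2.3}$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

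2.2. *Geometrical and probabilistic tools.* Let $K_k(x,z)=\langle\mathbf t_{(k)}(x),\mathbf t_{(k)}(z)\rangle$, and let $\Omega(v)$ be the ball of *volume* $v$ centred at $0$ in $\mathbb R^m$. The following are standard consequences of Theorem 4.4 of Hörmander [6]; see also Section 1.2 of [2]. For each fixed $R$, uniformly for $\rho(x,z)\le R\nu_k^{-1/m}$,

$$K_k(x,z)=\int_{\Omega(\nu_k)}\cos\{2\pi\xi_1\rho(x,z)\}\,d\xi+O(\nu_k^{1-1/m}). \tag{2.4}$$

For all $x$ and $z$,

$$|K_k(x,z)|\le C\nu_k/\{1+\nu_k^{1/m}\rho(x,z)\}. \tag{2.5}$$

Also

$$\nu_k\sim a_k:=\frac{(\lambda_k/4\pi)^{m/2}}{\Gamma(m/2+1)},\qquad \nu_{k+1}-\nu_k=O(\nu_k^{1-1/m}). \tag{2.6}$$

The heat kernel $h_\sigma(x,z)=1+\sum_ke^{-\sigma\lambda_k}\langle\mathbf t_k(x),\mathbf t_k(z)\rangle$ is a probability density in each variable. Uniformly in $x,z$ as $\sigma\to0$ (see [12] and Chapter VI of [3]),

$$h_\sigma\le C\sigma^{-m/2}e^{-c\rho^2/\sigma},\qquad (4\pi\sigma)^{m/2}h_\sigma=e^{-\rho^2/4\sigma}+o(1). \tag{2.7}$$

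For a sample from a distribution $Q$, put

$$G_k=\Big\|\int\mathbf t_{(k)}\,dQ\Big\|^2,\qquad R_k=\frac1{\sqrt n}\Big\|\sum_{i=1}^n\Big\{\mathbf t_{(k)}(x_i)-\int\mathbf t_{(k)}\,dQ\Big\}\Big\|.$$

Then $S_k$, $G_k$ and $R_k$ are nondecreasing in $k$, and

$$|\sqrt{S_k}-\sqrt{nG_k}|\le R_k,\qquad E[R_k^2]\le C\nu_k. \tag{2.8}$$

Let $\mathrm{KL}(Q)$ be the Kullback–Leibler divergence of $Q$ from $\mu$. For any event $A$, the data-processing inequality gives

$$-\log P_0(A)\le\{n\,\mathrm{KL}(Q)+\log2\}/Q^n(A). \tag{2.9}$$

Put $\varphi(a)=(1+a)\log(1+a)-a$. If $Q$ has density $(1+g)/Z$, where $Z=1+\int g\,d\mu$, then the inequality $\log Z\ge1-1/Z$ gives

$$\mathrm{KL}(Q)\le Z^{-1}\int\varphi(g)\,d\mu, \tag{2.10}$$

with equality when $Z=1$.

2.3. *The rate function.* The rate function is obtained by applying the selection rule to deterministic signals in flat space. Let $\mathcal G$ be the set of compactly supported measurable $g:\mathbb R^m\to[-1,\infty)$ for which $H(g)=\int\varphi(g)$ is finite. Such $g$ are integrable. Put

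$$F_g(v)=\int_{\Omega(v)}|\hat g(\xi)|^2\,d\xi,\qquad \hat g(\xi)=\int e^{-2\pi\mathrm i\xi\cdot\zeta}g(\zeta)\,d\zeta .$$

By the Riemann–Lebesgue lemma, $F_g(v)-v$ has a smallest maximizer $\tau(g)$ in $[0,\infty)$. Put $\Sigma(g)=F_g(\tau(g))$ and

$$I_m(y)=\inf\{H(g):g\in\mathcal G,\ \Sigma(g)\ge y\},\qquad y>0. \tag{2.11}$$

PROPOSITION 2.1. *The function $I_m(y)$ is nondecreasing and $I_m(y)/y$ is nonincreasing, so that $I_m$ is continuous. Moreover, $I_m(y)<y/2$ for all $y>0$.*

PROOF. The first assertion is immediate. The dilation $g^{(a)}(\zeta)=g(a^{-1/m}\zeta)$ satisfies $F_{g^{(a)}}(v)=aF_g(av)$. Hence

$$H(g^{(a)})=aH(g),\qquad\Sigma(g^{(a)})=aF_g(\tau_a), \tag{2.12}$$

where $\tau_a$ is the smallest maximizer of $F_g(v)-v/a^2$. If $a\ge1$ then $\tau_a\ge\tau(g)$, and so $I_m(ay)\le aI_m(y)$.

Take a smooth compactly supported $f\ge0$ with $\int f^2=1$, and put $g=\varepsilon f^{(a)}$ with $a=y/\varepsilon^2$. Then $F_g(v)=yF_f(av)$. Since $\hat f$ decays rapidly,

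$$y\ge\Sigma(g)\ge F_g(\varepsilon^{3/2})-\varepsilon^{3/2}=y-O(\varepsilon^{3/2})$$

as $\varepsilon\to0$. On the other hand, $H(g)=(y/2)\{1-(\varepsilon/3)\int f^3+O(\varepsilon^2)\}$. Thus $I_m(y)/y\le H(g)/\Sigma(g)<1/2$ for small $\varepsilon$. □

## 3. The tail of the null distribution.

3.1. *Auxiliary results.* The first proposition separates a small set of crowded observations from the rest of the sample. Its proof is in the Appendix.

PROPOSITION 3.1. *Fix $w\in(0,1]$. There are $C,v_0,n_0$ such that the following holds for $n\ge n_0$. Suppose that $\nu_{k'}\le(1-w)\nu_k$, that $v=\nu_k/V\ge v_0$, and that $\ell=\log v\le(\log n)^2$. Put*

$$\mathbf u=(\mathbf t_{(k)}-\mathbf t_{(k')})/\sqrt{\nu_k-\nu_{k'}} .$$

*Then there is a random set $J\subset\{1,\dots,n\}$ such that*

$$P_0(|J|\ge r)\le(C\ell^5/v)^r\qquad\text{for } b/2\le r\le2b, \tag{3.1}$$

*and such that, with $P_0$-probability at least $1-v^{-3b/2}$, the vector $\mathbf Y=\sum_{i\notin J}\mathbf u(x_i)$ satisfies*

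$$\|\mathbf Y\|\le\sqrt n+Cb/\ell^2,\qquad\sup_{z\in M}|\langle\mathbf Y,\mathbf u(z)\rangle|\le Cb/\ell^2. \tag{3.2}$$

LEMMA 3.1. *Fix $a\in[3/4,5/4]$ and $\varepsilon\in(0,1/4)$. If $n$ and $v=\nu_k/V$ both exceed suitable constants, then*

$$P_0(S_k\ge a^2L\nu_k)\le v^{-(a-\varepsilon)b}.$$

PROOF. Put $\mathbf u=\mathbf t_{(k)}/\sqrt{\nu_k}$, so that $\|\mathbf u\|=1+o(1)$ uniformly. The event in question is $\|\sum_i\mathbf u(x_i)\|\ge ab$. Note that $\sqrt n=o(b)$.

If $\log v\le(\log n)^2$, apply Proposition 3.1 with $k'=0$. The event and (3.2) together force $|J|\ge(a-\varepsilon/2)b$, and the result follows from (3.1).

If $\log v>(\log n)^2$, join two observations when their distance is at most $n^2\nu_k^{-1/m}$. Let the components of this graph have sizes $r_1,r_2,\dots$, and put $q=\sum(r_j-1)$. By (2.5),

$$\Big\|\sum_i\mathbf u(x_i)\Big\|^2\le(1+o(1))\sum_jr_j^2+C\le(1+o(1))(n+q+q^2)+C.$$

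So, on the event, the graph contains a forest with $q_0=\lceil(a-\varepsilon/2)b\rceil$ edges. There are at most $n^{2q_0}$ such forests, and each is present with probability at most $(Cn^{2m}/\nu_k)^{q_0}$. Since $\nu_k\ge v$ and $n=v^{o(1)}$, the result follows. □

The next proposition, also proved in the Appendix, links $M$ to the variational problem (2.11).

PROPOSITION 3.2. *Fix $y>0$. Suppose that, along a sequence of values of $n$, there are distributions $Q_n$ with bounded densities and indices $k=k_n$ with $\nu_k=O(V)$ such that, uniformly in $1\le j\le k$,*

$$VG_k\ge y-o(1),\qquad V(G_k-G_j)\ge(\nu_k-\nu_j)/V-o(1). \tag{3.3}$$

*Then $\liminf V\,\mathrm{KL}(Q_n)\ge I_m(y)$.*

3.2. *The tail at all large thresholds.*

THEOREM 3.1. *If $L\to\infty$ and $L/n\to0$, then for every sequence $s=s_n\to\infty$,*

$$-\log P_0(S_{\hat k}>s)\sim b\,I_m(s/b). \tag{3.4}$$

*The function $I_m$ is positive, with $I_m(y)\sim y/2$ as $y\to0$ and $I_m(y)\sim\log y$ as $y\to\infty$.*

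PROOF. Write $s=yb$ and fix $\varepsilon\in(0,1/8]$. Put $s^{(j)}=(1+\varepsilon)^js$, and let $k_j$ be the largest $k$ with $\nu_k\le\nu_1+s^{(j+1)}/L$. By (2.3),

$$P_0(s^{(j)}<S_{\hat k}\le s^{(j+1)})\le P_0(S_{k_j}>s^{(j)}). \tag{3.5}$$

*Step 1: $y\to\infty$.* By (2.6), $\nu_{k_j}\sim s^{(j+1)}/L$, uniformly in $j\ge 0$ and $y\ge1$. So, for large $n$, we have $\nu_{k_j}/V\ge s^{(j)}/b$ and $s^{(j)}\ge(1-\varepsilon)^2L\nu_{k_j}$. Summing (3.5) with the help of Lemma 3.1 gives

$$P_0(S_{\hat k}>yb)\le2y^{-(1-2\varepsilon)b} \tag{3.6}$$

whenever $n$ and $y$ exceed constants depending on $\varepsilon$.

For the reverse bound, choose $k$ with $\nu_k\sim2yV/\varepsilon$. By (2.4), there is a constant $\eta>0$ such that $K_k\ge\nu_k/(1+\varepsilon)$ on $U\times U$, where $U$ is a ball of measure $\eta/\nu_k$. Let $Q=(1-\alpha)\mu+\alpha\mu(\cdot\mid U)$ with $\alpha=(1+2\varepsilon)/V$. Then $nG_k\ge(1+2\varepsilon)L\nu_k$. By (2.8) and (2.3), $S_{\hat k}\ge\varepsilon L\nu_k>s$ with $Q^n$-probability tending to 1. Also

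$$n\,\mathrm{KL}(Q)\le nQ(U)\log\{Q(U)/\mu(U)\}=(1+2\varepsilon+o(1))\,b\log y .$$

As $\varepsilon$ is arbitrary, (2.9) and (3.6) show that $-\log P_0(S_{\hat k}>s)\sim b\log y$.

*Step 2: $y\to0$.* For a unit vector $f\in E_1$, we have $S_{\hat k}\ge n^{-1}\{\sum_if(x_i)\}^2$. The classical moderate deviation theorem for bounded variables therefore gives $-\log P_0(S_{\hat k}>s)\le(1+o(1))s/2$.

Bernstein's inequality, applied over an $\varepsilon$-net of the unit sphere in $\mathbb R^{\nu_k}$, gives

$$P_0(S_k>r)\le(3/\varepsilon)^{\nu_k}\exp\Big\{-\frac{(1-\varepsilon)^2r}{2+C\sqrt{r\nu_k/n}}\Big\}.$$

By (3.6), we can fix $T$ with $P_0(S_{\hat k}>Tb)\le e^{-b}$ for large $n$. Uniformly for $s^{(j)}\le Tb$,

$$\nu_{k_j}=o(s^{(j)}),\qquad s^{(j)}\nu_{k_j}/n\le\nu_1T/V+2(s^{(j)}/b)^2 .$$

Hence each corresponding term (3.5) is at most $\exp(-cs^{(j)})$. The terms with $s^{(j)}>s/c$ sum to $O(e^{-s})$. There are boundedly many others, and each is at most $\exp\{-(1-\varepsilon)^2(1-o(1))s/2\}$. Thus $-\log P_0(S_{\hat k}>s)\sim s/2$.

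*Step 3: lower bound on the probability for fixed $y$.* Take $g\in\mathcal G$ with $\Sigma(g)>y$, and fix $z\in M$. Let $g_n(x)=g(V^{1/m}\exp_z^{-1}x)$ near $z$, and $g_n=0$ elsewhere. Let $Q$ have density proportional to $1+g_n$. The normalizing constant is $1+O(1/V)$, so $n\,\mathrm{KL}(Q)\le b\{H(g)+o(1)\}$ by (2.10).

If $\nu_k/V\to v>0$, then (2.4) gives

$$VG_k=(1+o(1))V\iint K_k(x,x')g_n(x)g_n(x')\,d\mu\,d\mu\to F_g(v).$$

By (2.8), $S_k/b\to F_g(v)$ in $Q^n$-probability. By monotonicity, $S_k/b-F_g(\nu_k/V)\to0$ in probability uniformly for bounded $\nu_k/V$.

Choose $v'<\tau(g)$ with $F_g(v')>y$. The maximum of $F_g(v)-v$ on $[0,v']$ is strictly less than its value at $\tau(g)$. So, with probability tending to 1, $\nu_{\hat k}>v'V$ and $S_{\hat k}>yb$. By (2.9) and the continuity of $I_m$,

$$\limsup\{-b^{-1}\log P_0(S_{\hat k}>yb)\}\le I_m(y).$$

*Step 4: upper bound on the probability for fixed $y$.* By (3.6), it suffices to bound $P_0(yb<S_{\hat k}\le Tb)$ for each fixed $T$. On this event, $\nu_{\hat k}\le\nu_1+TV$.

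For each $k$ in this range, put $\mathbf W=(nb)^{-1/2}\sum_i\mathbf t_{(k)}(x_i)$. Let $\Pi_j$ be the orthogonal projection onto $E_1\oplus\dots\oplus E_j$. If the event occurs with $\hat k=k$, then $\mathbf W$ lies in the set defined by

$$y\le\|\mathbf w\|^2\le T,\qquad\|\mathbf w\|^2-\|\Pi_j\mathbf w\|^2\ge(\nu_k-\nu_j)/V\quad(1\le j\le k).$$

Cover this set by at most $(CL)^{\nu_k}$ closed balls of radius $1/L$ centred in it. Over all $k$, the number of balls is $\exp\{O(V\log L)\}=e^{o(b)}$. Let $A$ be the most probable of the events that $\mathbf W$ lies in one of these balls. We may suppose that $P_0(A)>0$.

We use a conditioning argument of Csiszár [4]. Let $Q_n$ be the law of $x_1$ given $A$. Exchangeability and superadditivity of divergence give

$$-\log P_0(A)\ge n\,\mathrm{KL}(Q_n)=bV\,\mathrm{KL}(Q_n).$$

By convexity, $E[\mathbf W\mid A]=\sqrt V\int\mathbf t_{(k)}\,dQ_n$ lies in the ball, so (3.3) holds. Proposition 3.2 gives $P_0(A)\le\exp\{-b(I_m(y)-o(1))\}$. With Step 3, this proves

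$$-b^{-1}\log P_0(S_{\hat k}>yb)\to I_m(y)\qquad\text{for each } y>0. \tag{3.7}$$

*Step 5: conclusion.* Let $y_l\to0$. By (3.7), there are sample sizes $n_l$ along which $y_lb\to\infty$ and the left side of (3.7), with $y=y_l$, equals $I_m(y_l)+o(y_l)$. Step 2 then gives $I_m(y_l)\sim y_l/2$. In particular, $I_m>0$. In the same way, Step 1 gives $I_m(y)\sim\log y$ as $y\to\infty$.

It suffices to prove (3.4) along subsequences on which $s/b$ converges in $[0,\infty]$. The limits $0$ and $\infty$ are covered by Steps 2 and 1. The others are covered by (3.7), monotonicity and the continuity of $I_m$. □

Since $I_m(y)/y$ is nonincreasing and less than $1/2$, the chi-squared approximation $-\log P_0(S_{\hat k}>s)\sim s/2$ holds for $s\to\infty$ if and only if $s=o(b)$.

3.3. *A sharper expansion.* The thresholds reached under fixed alternatives admit a more precise result. Put

$$A_m=\log\Gamma(m/2+1)-(m/2)\log(m/2)-1 .$$

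THEOREM 3.2. *Let $L=\log n$ and fix $0<c_1<c_2$. Uniformly for $n^{c_1}\le y\le n^{c_2}$,*

$$-\log P_0(S_{\hat k}>yb)=\sqrt{n(\log n-1)}\,\Big\{\log y+\frac m2\log\log y+A_m+o(1)\Big\}.$$

PROOF. Put $\beta=\sqrt{n(L-1)}$ and fix $w\in(0,1/4)$.

*Upper bound on the probability.* First discard the extreme orders. Lemma 3.1 with $a=(1-w)^{-1/2}$, applied to the largest $k$ with $\nu_k\le(1-w)yV$, gives

$$P_0(S_{\hat k}>yb,\ \nu_{\hat k}\le(1-w)yV)\le y^{-(1+c)b}.$$

If $\nu_{\hat k}>y^3V$, then $S_{\hat k}>y^2b$ by (2.3), and (3.6) gives a bound of the same form. Both bounds are negligible.

There remain polynomially many $k$, for which $v=\nu_k/V$ lies in $((1-w)y,y^3]$. We bound $P_0(\hat k=k)$ uniformly over these. Write $\nu=\nu_k$, $\ell=\log v$ and $\eta=(\log\ell)/\ell$. Note that $\ell\asymp L$, and that $\nu^{-1/m}$ is at most a negative power of $n$.

Let $k'$ be the largest index with $\nu_{k'}\le(1-w)\nu$, and take $\mathbf u,J,\mathbf Y$ from Proposition 3.1. Put $\kappa(x,z)=\langle\mathbf u(x),\mathbf u(z)\rangle$. Let $\xi$ be uniform on $\Omega(1)\setminus\Omega(1-w)$, and put

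$$\Psi(r)=E\cos(2\pi\xi_1r)=1-\gamma r^2+O(r^4),\qquad\gamma=2\pi^2E|\xi|^2/m .$$

By (2.4) and (2.6),

$$\kappa(x,z)=\Psi(\nu^{1/m}\rho(x,z))+O(\nu^{-1/m}) \tag{3.8}$$

when $\nu^{1/m}\rho(x,z)$ is bounded. Since $\Psi(r)<1$ for $r>0$, this and (2.5) give, for all $x$ and $z$,

$$\kappa(x,z)\le1-c\min\{1,\nu^{2/m}\rho(x,z)^2\}+O(\nu^{-1/m}). \tag{3.9}$$

By Proposition 3.1, outside an event of probability at most $\exp\{-b(\ell+m\log\ell)\}$, both (3.2) and $|J|\le\{1+(m+6)\eta\}b$ hold. This exceptional probability is also negligible. Suppose that these inequalities hold and that $\hat k=k$.

Put $\mathbf X=\sum_{i\in J}\mathbf u(x_i)$. The inequality $B(k)\ge B(k')$ says that $\|\mathbf X+\mathbf Y\|^2\ge b^2$. By (3.2), $\langle\mathbf X,\mathbf Y\rangle=O(b^2/\ell^2)$ and $\|\mathbf Y\|^2\le n+O(b^2/\ell^2)$. Hence

$$\|\mathbf X\|\ge\beta\{1-O(\ell^{-2})\}, \tag{3.10}$$

and $\bar{\mathbf u}=\mathbf X/|J|$ satisfies $\|\bar{\mathbf u}\|^2\ge1-O(\eta)$.

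Consequently $\langle\mathbf u(x_{i_0}),\bar{\mathbf u}\rangle\ge1-O(\eta)$ for some $i_0\in J$. Let $J'$ consist of the $i\in J$ with $\rho(x_{i_0},x_i)\le\nu^{-1/m}$, and put $\zeta_i=\nu^{1/m}\exp_{x_{i_0}}^{-1}x_i$ for $i\in J'$. By (3.9),

$$|J\setminus J'|+\sum_{i\in J'}|\zeta_i|^2=O(\eta|J|).$$

Let $\bar\zeta$ be the mean of the $\zeta_i$, and let $z$ be the corresponding point of $M$. By (3.8) and Taylor expansion about $\bar\zeta$, in which the linear term vanishes,

$$\Big\|\frac1{|J'|}\sum_{i\in J'}\mathbf u(x_i)-\mathbf u(z)\Big\|^2=E\Big|\frac1{|J'|}\sum_{i\in J'}e^{2\pi\mathrm i\xi\cdot\zeta_i}-e^{2\pi\mathrm i\xi\cdot\bar\zeta}\Big|^2+O(\nu^{-1/m})=O(\eta^2).$$

Thus $\|\bar{\mathbf u}-\mathbf u(z)\|=O(\eta)$, and so $\langle\bar{\mathbf u},\mathbf u(z)\rangle\ge\|\bar{\mathbf u}\|\,\|\mathbf u(z)\|-O(\eta^2)$. Together with (3.10) and (3.2), this gives

$$\sum_{i=1}^n\kappa(x_i,z)\ge\beta\{1-O(\eta^2)\}. \tag{3.11}$$

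By (3.8), moving $z$ a distance at most $\nu^{-2/m}$ changes $\mathbf u(z)$ by $O(\nu^{-1/(2m)})$. Since $\|\mathbf X+\mathbf Y\|=O(b)$, the point $z$ in (3.11) may be taken from a fixed net of $O(\nu^2)$ points.

Now fix $z$ and put $\theta=\ell+(m/2)\log(\gamma\ell/\pi)$. The function $\kappa=\kappa(\cdot,z)$ has $\int\kappa\,d\mu=0$ and $\int\kappa^2d\mu=O(1/\nu)$. Outside the ball of radius $\nu^{-1/m}$ about $z$, (3.9) gives $e^{\theta\kappa}-1-\theta\kappa\le\theta^2\kappa^2e^{(1-c)\theta}$. Inside this ball, (3.8) and Laplace's method apply. Therefore

$$n\log\int e^{\theta\kappa}d\mu\le n\int(e^{\theta\kappa}-1-\theta\kappa)\,d\mu=(1+o(1))\frac n\nu\,e^\theta\Big(\frac{\pi}{\gamma\theta}\Big)^{m/2}=(1+o(1))b .$$

As $\ell\eta^2\to0$, Markov's inequality bounds the probability of (3.11) by $\exp\{-\beta(\theta-1-o(1))\}$. Summing over $z$ and $k$ gives

$$-\log P_0(S_{\hat k}>yb)\ge\beta\Big\{\log\big((1-w)y\big)+\frac m2\log\log y+\frac m2\log\frac\gamma\pi-1-o(1)\Big\}.$$

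As $w\to0$, $\gamma\to(2\pi/m)\Gamma(m/2+1)^{2/m}$, so that $(m/2)\log(\gamma/\pi)-1\to A_m$.

*Lower bound on the probability.* Now choose $k$ and $k'$ with $\nu=\nu_k\sim(1+2w)yV$ and $\nu_{k'}\sim(1+w)yV$. Put

$$\delta=\frac m{2\log y},\qquad\sigma=\frac\delta{\lambda_k},\qquad\alpha=\frac{e^\delta\beta}n .$$

Fix $z\in M$, and let $Q$ have density $1-\alpha+\alpha h$, where $h=h_\sigma(z,\cdot)$.

By (2.7) and dominated convergence, $\int h\log h\,d\mu=-(m/2)\log(4\pi e\sigma)+o(1)$. Also $\int\sqrt h\,d\mu=O(\sigma^{m/4})=o(\sqrt\alpha)$. Use (2.10) with $g=\alpha h/(1-\alpha)$, the inequality $\varphi(a)\le a\log a-a+2\sqrt a$ for $a\ge0$, and (2.6). This gives

$$\begin{aligned}n\,\mathrm{KL}(Q)&\le\beta e^\delta\Big\{\log(\alpha\nu)+\log\Gamma(m/2+1)-\frac m2\log(e\delta)-1+o(1)\Big\}\\&=\beta\Big\{\log y+\frac m2\log\log y+A_m+\log(1+2w)+o(1)\Big\}.\end{aligned}$$

By (2.9), it now suffices to show that $Q^n(S_{\hat k}\le yb)=o(1/L)$.

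Under $Q$, we have $E[S_j]=(n-1)G_j+E[K_j(x_1,x_1)]$ and $G_j=\alpha^2\sum_{i\le j}e^{-2\sigma\lambda_i}\|\mathbf t_i(z)\|^2$. By (2.4), uniformly in $j\le k$,

$$E[B(j)]=(L-1)\sum_{i\le j}\big\{e^{2\delta(1-\lambda_i/\lambda_k)}-1\big\}\|\mathbf t_i(z)\|^2+o(\nu).$$

The summands are nonnegative. Since $\delta L\ge c$, it follows from (2.4) and (2.6) that the terms with $k'<i\le k$ contribute at least $c\nu$. Hence there is a constant $\varepsilon>0$ such that, for large $n$, the event

$$\max_{j\le k}|S_j-E[S_j]|\le\varepsilon\nu \tag{3.12}$$

implies $B(k)>B(j)$ for all $j\le k'$. It therefore implies $S_{\hat k}\ge S_{k'}\ge\nu_{k'}L-O(\nu)>yb$.

For $j\le k$ and any vector $f$,

$$E\langle f,\mathbf t_{(j)}(x_1)\rangle^2\le(1+C\alpha\nu)\|f\|^2\le C\alpha\nu\|f\|^2 .$$

The variance formula for $U$-statistics then gives

$$\operatorname{var}(S_j)\le C\nu^2/n+C\alpha\nu(nG_j+\nu)\le C\alpha L\nu^2 .$$

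Both $S_j$ and $E[S_j]$ are nondecreasing in $j$, and the latter rises to $O(L\nu)$ in steps of size $o(\nu)$. So (3.12) holds if the deviations at $O(L)$ suitable values of $j$ are at most $\varepsilon\nu/2$. By Chebyshev's inequality, (3.12) fails with probability $O(\alpha L^2)=o(1/L)$. Letting $w\to0$ completes the proof. □

**4. Behaviour under alternatives.** The exact $p$-value $p_n$ is $P_0(S_{\hat k}\ge s)$, evaluated at the observed value $s$ of $S_{\hat k}$. Theorems 3.1 and 3.2 are unchanged if $>$ is replaced by $\ge$. As they hold along arbitrary sequences of thresholds in their ranges, they may be applied at random thresholds.

For a distribution $Q$, put $C_Q(r)=(Q\times Q)\{\rho(x,z)\le r\}$. The *correlation dimension* of $Q$ is

$$D=\lim_{r\to0}\frac{\log C_Q(r)}{\log r},$$

when this limit exists. Partitioning $M$ into $O(r^{-m})$ sets of diameter at most $r$ shows that $C_Q(r)\ge cr^m$ for small $r$, so $D\le m$. If $Q$ has a square-integrable density $q$, then $C_Q(r)\le C\|q\|^2r^m$, so $D=m$.

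LEMMA 4.1. *Suppose that the sample of size $n$ is drawn from $Q_n$.*

(i) *If $C_{Q_n}(r)\le Cr^c$ for all $n$ and $r$, and $S_{\hat k}\to\infty$ in probability, then $S_{\hat k}=(1+o_P(1))\,nG_{\hat k}$.*

(ii) *Suppose that $Q_n$ has density $1+\vartheta_nf$, where $f$ is fixed with $\|f\|=1$, the $\vartheta_n$ are bounded and $n\vartheta_n^2/L\to\infty$. Then $S_{\hat k}=(1+o_P(1))\,n\vartheta_n^2$.*

PROOF. (i) Expand $R_k^2$ as a double sum. The diagonal part is at most $C\nu_k$. The off-diagonal part $U_k$ is a degenerate $U$-statistic, so $E[U_k^2]\le2E[K_k(x_1,x_2)^2]$. Splitting this expectation at $\rho=\nu_k^{-1/(2m)}$ and using (2.5) gives $E[U_k^2]\le C\nu_k^{2-c}$.

Let $k_l$ be the largest $k$ with $\nu_k\le2^l\nu_1$. Then $\sum_l4^{-l}E[U_{k_l}^2]\le C$. As $R_k$ is nondecreasing, $\sup_kR_k^2/\nu_k=O_P(1)$. By (2.3), $R_{\hat k}^2=O_P(1+S_{\hat k}/L)$, and the assertion follows from (2.8).

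(ii) For fixed $k$, (2.8) gives $B(k)/(n\vartheta_n^2)\to\|\Pi_kf\|^2$ in probability. This limit tends to 1 as $k\to\infty$, so (2.3) gives the lower bound. The upper bound follows from (i) and $G_{\hat k}\le\vartheta_n^2$. □

THEOREM 4.1. *Let $L=\log n$, and let the observations be drawn from a fixed distribution $Q\ne\mu$.*

(i) *If $Q$ has correlation dimension $D>0$, then*

$$\frac{-\log p_n}{n^{1/2}(\log n)^{3/2}}\to\frac mD-\frac12\qquad\text{in probability.}$$

(ii) *If $Q$ has a square-integrable density $q$, then*

$$\frac{-\log p_n}{\sqrt{n\log n}}=\frac12\log n+\frac{m-1}2\log\log n+\log\frac{\Gamma(m/2+1)\,\|q-1\|^2}{m^{m/2}}-\frac54+o_P(1).$$

PROOF. (i) We first show that

$$G_k=\nu_k^{1-D/m+o(1)}\qquad\text{as }k\to\infty. \tag{4.1}$$

Relations of this kind between spectral averages and dimension are familiar in Euclidean harmonic analysis; see [17]. Put

$$\mathcal H(\sigma)=\iint h_\sigma\,dQ\,dQ=1+\sum_{i\ge1}e^{-\sigma\lambda_i}(G_i-G_{i-1}).$$

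By (2.7), for each small $\varepsilon>0$, as $\sigma\to0$,

$$c\sigma^{-m/2}C_Q(\sigma^{1/2})\le\mathcal H(\sigma)\le C\sigma^{-m/2}C_Q(\sigma^{1/2-\varepsilon})+o(1).$$

Hence $\mathcal H(\sigma)=\sigma^{(D-m)/2+o(1)}$. Clearly $1+G_k\le e\mathcal H(1/\lambda_k)$. For $\sigma=\lambda_k^{\varepsilon-1}$,

$$\mathcal H(\sigma)\le1+G_k+e^{-\sigma\lambda_k/2}\mathcal H(\sigma/2)=1+G_k+o(1).$$

Since $Q\ne\mu$, $G_k$ is eventually bounded away from 0, and (4.1) follows from (2.6).

Choose $k$ with $\nu_k\sim n^{m/D-\varepsilon}$. Then $nG_k/(\nu_kL)\to\infty$ by (4.1). So (2.8) and (2.3) give $S_{\hat k}\ge\nu_k$ with probability tending to 1. Conversely, Lemma 4.1(i), (4.1) and (2.3) show that, with probability tending to 1,

$$S_{\hat k}\le2nG_{\hat k}\le Cn\nu_{\hat k}^{1-D/m+\varepsilon}\le CnS_{\hat k}^{1-D/m+\varepsilon}.$$

Thus $S_{\hat k}/b=n^{m/D-1/2+o_P(1)}$, and Theorem 3.1 gives the result.

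(ii) By Lemma 4.1(ii), $y=S_{\hat k}/b$ satisfies

$$\log y=\tfrac12L-\tfrac12\log L+\log\|q-1\|^2+o_P(1),\qquad\log\log y=\log L-\log2+o_P(1).$$

Substitute these in Theorem 3.2, and use $\sqrt{n(L-1)}=b\{1-1/(2L)+O(L^{-2})\}$. □

The next theorem compares the test with the most powerful test against a known alternative.

THEOREM 4.2. *Let $L\to\infty$ and $L/n\to0$. Let $Q_n$ have density $1+\vartheta_nf$, where $f$ is fixed and bounded, with $\|f\|=1$. Suppose that*

$$\vartheta_n\to0,\qquad n\vartheta_n^2/L\to\infty,\qquad n\vartheta_n^2/b\to y\in[0,\infty].$$

*Let $p_n^*$ be the exact $p$-value of the Neyman–Pearson test of $\mu$ against $Q_n$. Then, under $Q_n$, $-\log p_n^*=(1+o_P(1))\,n\vartheta_n^2/2$ and, in probability,*

$$\frac{\log p_n}{\log p_n^*}\to\begin{cases}1,&y=0,\\2I_m(y)/y\in(0,1),&0<y<\infty,\\0,&y=\infty.\end{cases}$$

PROOF. Put $N=n\vartheta_n^2/2$. Under $Q_n$, the log likelihood ratio $\Lambda$ has mean $(1+o(1))N$ and variance $O(N)$, so $\Lambda/N\to1$ in probability. Markov's inequality gives $p_n^*\le e^{-\Lambda}$. In the other direction, a change of measure gives

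$$Q_n^n(p_n^*\le e^{-(1+2\varepsilon)N})\le Q_n^n(\Lambda>(1+\varepsilon)N)+e^{-\varepsilon N}\to0 .$$

This proves the first assertion. The second follows from Lemma 4.1(ii), Theorem 3.1 and Proposition 2.1. □

Since $-\log p_n^*$ is asymptotically linear in the sample size, the limit in Theorem 4.2 is the fraction of the sample with which the Neyman–Pearson test attains an equivalent log $p$-value. Among the alternatives of the theorem, Jupp's test is therefore fully efficient exactly when $\vartheta_n=o\{(\log n/n)^{1/4}\}$.

REMARK. These results concern the unrestricted rule, for which the theorems of [9] are stated. They do not apply if the order is capped at a fixed value, as is suggested there for computation. The capped test is not consistent against all alternatives. The results also leave intact the chi-squared calibration at fixed significance levels.

**5. Examples.** The asymptotics above involve neither the curvature of $M$ nor the multiplicities of its eigenvalues.

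5.1. *The sphere and the projective plane.* For both $S^2$ and $\mathbb RP^2$, the rate function is $I_2$ and $A_2=-1$. On $S^2$, the Fisher distribution with concentration $\kappa>0$ has $\|q-1\|^2=\kappa\coth\kappa-1$. So, for Jupp's test,

$$\frac{-\log p_n}{\sqrt{n\log n}}=\frac12\log(n\log n)+\log\frac{\kappa\coth\kappa-1}2-\frac54+o_P(1).$$

A mixture of the uniform distribution on $S^2$ with any positive proportion of the uniform distribution on a great circle has $D=1$. Its log $p$-value is therefore asymptotically three times that of any fixed nonuniform Fisher distribution, however concentrated.

5.2. *The rotation group.* On $SO(3)$, the limit in Theorem 4.1(i) is $1/2$ for every nonuniform square-integrable density. It is $3/2$ for half-turns about a uniformly distributed axis, and $5/2$ for rotations through a uniformly distributed angle about a fixed axis.

## APPENDIX: PROOFS OF PROPOSITIONS 3.1 AND 3.2

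PROOF OF PROPOSITION 3.1. Write $\nu=\nu_k$ and $j=\lceil\ell^5\rceil$. Partition $M$ into the Voronoi cells of a maximal $\nu^{-1/m}$-separated set. There are $O(\nu)$ cells, each of measure $O(1/\nu)$. Call a cell *crowded* if it contains more than $b/j$ observations, and let $J$ index the observations in crowded cells.

Let $\mathcal U$ be the family of unions of at most $2j$ cells. Then $\log|\mathcal U|=O((\log n)^{12})=o(b)$. If $|J|\ge r$ and $r\le2b$, then some $U\in\mathcal U$ contains at least $r$ observations: take all the crowded cells, or any $2j$ of them if there are more. The number of observations in a given $U$ is binomial with mean $O(bj/v)$. Chernoff's bound and a union bound give (3.1).

Next, if a finite family of points $z_i$ has at most $N$ members in each cell, then

$$\sup_{\|f\|\le1}\sum_i\langle f,\mathbf u(z_i)\rangle^2\le CN. \tag{A.1}$$

This is an inequality of Plancherel–Pólya type; compare [13]. To prove it, we may take $f\in E_{k'+1}\oplus\dots\oplus E_k$, so that $\langle f,\mathbf u(z)\rangle^2\le f(z)^2/(w\nu)$. With $\sigma=1/\lambda_k$, we have $f(z)=\int h_\sigma(z,x)f_1(x)\,d\mu(x)$ for some $f_1$ with $\|f_1\|\le e$. Jensen's inequality and (2.7) give

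$$\sum_if(z_i)^2\le e^2\sup_x\sum_ih_\sigma(z_i,x)\le CN\nu,$$

which proves (A.1).

We use Theorem 1 of Panchenko [14]. For a countable class $\mathcal F$ of functions, let

$$Z=\sup_{f\in\mathcal F}\sum_if(x_i),\qquad W=E'\sup_{f\in\mathcal F}\sum_i\{f(x_i)-f(x_i')\}^2,$$

where $E'$ is expectation over an independent copy $(x_i')$ of the sample. Then, for $\theta>0$,

$$P(Z>E[Z]+2\sqrt{W\theta})\le4e^{1-\theta/2}. \tag{A.2}$$

For $U\in\mathcal U$, put $\mathbf Y_U=\sum_i\mathbf u(x_i)1\{x_i\notin U\}$. Since $\int\mathbf u\,d\mu=\mathbf 0$, $\int\|\mathbf u\|^2d\mu=1$ and $\|\mathbf u\|\le C$,

$$\|E[\mathbf Y_U]\|\le Cbj/v,\qquad E\|\mathbf Y_U\|\le\sqrt n+Cbj/v .$$

Let $\mathcal N$ be a $\nu^{-2/m}$-net of $M$ with $O(\nu^2)$ points. Apply (A.2), with $\theta=4b\ell$, to $Z=\|\mathbf Y_U\|$ and to $Z=\pm\langle\mathbf Y_U,\mathbf u(z)\rangle$, for all $U\in\mathcal U$ and $z\in\mathcal N$. There are $e^{o(b)}$ exceptional events, each of probability at most $4e\,v^{-2b}$. Together with the event $|J|\ge2b$, they have probability at most $v^{-3b/2}$, provided that $v_0$ and $n_0$ are large.

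Outside these events, the union $U$ of the crowded cells belongs to $\mathcal U$, and $\mathbf Y=\mathbf Y_U$. Let $N'$ be the largest cell count of the independent copy. Bounding $E[e^{N'}]$ by a sum over cells gives

$$E[N']\le\log(C\nu)+Cb/v\le Cb/j .$$

By (A.1), $W\le C(b/j+E[N'])\le Cb/j$ for this $U$, so that $2\sqrt{W\theta}\le Cb/\ell^2$. This proves (3.2) with the supremum restricted to $\mathcal N$. By (2.4), each $\mathbf u(z)$ is within $O(\nu^{-1/(2m)})=O(\ell^{-2})$ of some $\mathbf u(z')$ with $z'\in\mathcal N$. Since $\|\mathbf Y\|=O(b)$, the restriction can be removed. □

PROOF OF PROPOSITION 3.2. Pass to a subsequence on which $V\,\mathrm{KL}(Q_n)$ tends to its lower limit, which may be assumed finite. Put $g_n=dQ_n/d\mu-1$. Let $M_V$ be $M$ with distances multiplied by $V^{1/m}$. Its volume measure is $V\mu$, and $\int_{M_V}\varphi(g_n)=V\,\mathrm{KL}(Q_n)$.

*Cutting and flattening.* Cover $M$ by $N(\delta)$ balls of small radius $\delta$, with centres $z_i$, and put $\eta=V^{-1/(2m)}$. By averaging, there is $r_i\in[\delta,2\delta]$ such that the annulus $|\rho(z_i,\cdot)-r_i|\le\eta$ carries at most a fraction $2\eta/\delta$ of $\int\varphi(g_n)$. Let $\delta\to0$ so slowly that $N(\delta)\eta/\delta\to0$.

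Remove the annuli, and assign each remaining point $x$ to the first $i$ with $\rho(z_i,x)<r_i$. In $M_V$, the resulting pieces are at mutual distances at least $2V^{1/(2m)}$, and the removed set contributes $o(1)$ to $\int\varphi(g_n)$.

Map each piece into $\mathbb R^m$ by normal coordinates of $M_V$ at $z_i$, and translate the images so that their mutual distances tend to infinity. On each piece, the resulting map $\psi$ changes distances and volumes by factors $1+o(1)$, uniformly. Let $\tilde g_n=g_n\circ\psi^{-1}$ on the image, and $\tilde g_n=0$ elsewhere. Then $\tilde g_n\in\mathcal G$ and

$$H(\tilde g_n)\le V\,\mathrm{KL}(Q_n)+o(1). \tag{A.3}$$

*Comparing spectra.* On either $M_V$ or $\mathbb R^m$, let $\mathcal E_\sigma(g)$ be the quadratic form of the heat kernel of that space at time $\sigma$. We claim that, for each fixed $\sigma>0$,

$$\mathcal E_\sigma(g_n)=O(1),\qquad\mathcal E_\sigma(g_n)-\mathcal E_\sigma(\tilde g_n)\to0. \tag{A.4}$$

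For $g\ge-1$, put $[g]=\|g1\{g\le1\}\|_2+\|g1\{g>1\}\|_1$. Then $[g]\le C\{(\int\varphi(g))^{1/2}+\int\varphi(g)\}$. Suppose that a symmetric kernel $\kappa$ satisfies $|\kappa|\le A$ and $\sup_x\int|\kappa(x,\cdot)|\le A$. Then also $\sup_x\|\kappa(x,\cdot)\|_2\le A$, and Schur's test and Hölder's inequality give

$$\Big|\iint\kappa(x,z)g(x)g'(z)\Big|\le A\,[g]\,[g']. \tag{A.5}$$

By (2.7), the heat kernel of $M_V$ satisfies these conditions with $A=O(1)$. Hence $\mathcal E_\sigma(g_n)=O(1)$, and removing the annuli changes it by $o(1)$.

On the retained set, take the difference between this kernel and the Euclidean heat kernel pulled back by $\psi$, including the Jacobians. By (2.7), the difference tends to 0 uniformly. The integral of either kernel over points at distance more than $R$ from $x$ is small for large $R$, uniformly in $x$ and in large $n$. Balls of radius $R$ have bounded volume. So (A.5) applies to the difference with $A=o(1)$, which proves (A.4).

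With $a_j$ as in (2.6), let $F_n(v)=VG_j$, where $j$ is the largest index with $a_j\le vV$, and let $F_n(v)=0$ if there is none. Put $\tilde F_n=F_{\tilde g_n}$ and $\lambda(v)=4\pi\{\Gamma(m/2+1)v\}^{2/m}$. Then

$$\mathcal E_\sigma(g_n)=\int e^{-\sigma\lambda(v)}dF_n(v),\qquad\mathcal E_\sigma(\tilde g_n)=\int e^{-\sigma\lambda(v)}d\tilde F_n(v).$$

Apply (A.4), Helly's theorem and the uniqueness theorem for Laplace transforms. Along a subsequence, $F_n$ and $\tilde F_n$ converge to the same nondecreasing right-continuous function $F$ on $[0,\infty)$, at all its positive continuity points. The value $F(0)$ may be positive.

We may also suppose that $a_k/V\to v_*<\infty$. From (3.3), (2.6) and right-continuity,

$$F(v_*)\ge y,\qquad F(v_*)-F(v)\ge v_*-v\quad(0\le v\le v_*). \tag{A.6}$$

*Recovering the constraint.* Fix $a>1$, and let $\tilde v_n$ be the smallest maximizer of $\tilde F_n(v)-v/a^2$. We claim that $\tilde F_n(\tilde v_n)\ge y/a$ for all large $n$.

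If not, pass to a subsequence on which this fails. By the first part of (A.6), we may suppose that $\tilde v_n\to\tilde v\le v_*$. Comparing $\tilde v_n$ with continuity points decreasing to $v_*$ gives

$$\liminf\tilde F_n(\tilde v_n)\ge F(v_*)-(v_*-\tilde v)/a^2 .$$

If $\tilde v=v_*$, the right side is at least $y$, a contradiction. If $\tilde v<v_*$, then by (A.6) the right side exceeds $F(\tilde v)$. But $F(\tilde v)\ge\limsup\tilde F_n(\tilde v_n)$, again a contradiction. This proves the claim.

By (2.12), $\Sigma(\tilde g_n^{(a)})\ge y$, and so $I_m(y)\le aH(\tilde g_n)$. Now use (A.3) and let $a\downarrow1$. □
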